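\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{A Spectral Threshold for Linear State Estimation with Perfect Privacy of the Current Markov Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the state of a linear system can be tracked from published data that reveal nothing about its current exogenous input. The system is time invariant, has Gaussian noises, admits a stable unbiased filter, and is stabilizable from its process noise. The input is a function of a stationary, irreducible and aperiodic finite Markov chain with known law. The publisher sees only noisy measurements, and the adversary has unlimited memory. Let $\rho$ be the spectral radius of the system and $\lambda$ the second largest eigenvalue modulus of the chain. If $\rho\lambda<1$, the mean square error (MSE) can be kept bounded while, at every time, everything published so far is exactly independent of the current and all future inputs. It suffices to publish the measurements with a bounded delay and a perturbation that is exponentially small in the delay. If $\rho\lambda>1$ and a generic coupling condition holds, this is impossible, and the optimal growth rate of the root MSE under perfect privacy is $\rho\lambda$. In this regime, if the adversary may lower its MSE by $\epsilon^2$, the smallest peak MSE of the state is $\epsilon^{-2\alpha+o(1)}$, where $\alpha=\log\rho/\log(1/\lambda)>1$. A pure delay attains this exponent.
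\end{abstract}

\section{Introduction}

State estimates are often handed to a party that needs the state but should not learn what drives it. A standard example is a building, whose CO$_2$ level reveals its occupancy \cite{Weng,Guo}. When the recipient is itself the adversary, keys and channel advantages, which defeat outside eavesdroppers \cite{Tsiamis,Hu}, are of no help. The published data must then be both useful and harmless.

The usual remedy is random perturbation, calibrated by differential privacy \cite{LeNy} or by Fisher information \cite{Farokhi}. Guo, Wang, Zhao and Zhang \cite{Guo} pointed out that it is often only the \emph{latest} input that needs protection. They add Gaussian noise to the unbiased minimum-variance filter \cite{Kitanidis}, so that the Cram\'er-Rao lower bound for the latest input stays above a prescribed level. Their guarantee concerns unbiased adversaries with a finite window. Weng, Nekouei and Johansson \cite{Weng} model the input as a Markov chain and penalize the mutual information between the two trajectories. They obtain a Bellman equation and a numerical method. For Gaussian models, linear compression has also been used to hide part of the state \cite{Song}.

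The strongest guarantee is perfect privacy, that is, statistical independence of the release and the secret. It has been studied for a single release \cite{Calmon,Rassouli} and for correlated retrieval requests \cite{OnOff}. The closest work is that of Ye, Liu, Parag and El Rouayheb \cite{Ye}, who use strong stationary times to erase symbols of a directly observed Markov chain so that the output is independent of its initial state. These works involve no plant. To our knowledge, it has not been known when perfect privacy of the current input is compatible with bounded estimation error.

We study this question for the time-invariant version of the system in \cite{Guo}, with a finite Markov model for the input in the spirit of \cite{Weng}. There are three difficulties. First, the familiar tools fall short. Unbiased noise needs unbounded variance to drive the leakage to zero, and a delay in general only makes the leakage small. Second, the publisher must cancel exactly a dependence on an input that it does not observe. Third, every cancellation leaves a hidden offset that an unstable plant amplifies, and all later releases must remain private jointly with the earlier ones.

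The answer is a threshold, of the kind known for packet losses \cite{Sinopoli} and data rates \cite{Nair}. It compares the spectral radius $\rho$ of the plant with the rate $\lambda$ at which the input forgets its past. Under Assumption~\ref{as:1}, a pair of standard filter stability conditions, the contributions are as follows.
\begin{itemize}
\item If $\rho\lambda<1$, perfect privacy of the current and future inputs is achievable at all times with bounded MSE (Theorem~\ref{th:1}). This includes all plants with $\rho\le1$.
\item If $\rho\lambda>1$ and the generic Assumption~\ref{as:2} holds, limiting the adversary's gain in MSE to $\epsilon^2$ costs a peak MSE of $\epsilon^{-2\alpha+o(1)}$, with $\alpha=\log\rho/\log(1/\lambda)$ (Theorem~\ref{th:2}). No causal mechanism has a better exponent than a pure delay. The cost thus jumps at the threshold from bounded to more than $\epsilon^{-2}$.
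\item Under the same two conditions, the optimal growth rate of the root MSE under perfect privacy is exactly $\rho\lambda$ (Theorem~\ref{th:3}).
\end{itemize}
Unlike \cite{Guo}, we need the law of the input, and we make no claim of low computational complexity. As in \cite{Guo}, old inputs are not protected.

Section~\ref{sec:2} formulates the problem. Sections~\ref{sec:3} and~\ref{sec:4} treat the two sides of the threshold. Section~\ref{sec:5} gives examples, and Section~\ref{sec:6} concludes.

\textit{Notations.} $\|\cdot\|$ is the Euclidean or the induced norm, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. We write $y_{1:k}=(y_1,\dots,y_k)$, and $G^\dagger$ for the pseudoinverse of $G$. A matrix is Schur if its spectral radius is less than one. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the model and on a fixed rate $\theta$, never on time, on a block length or on $\epsilon$.

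\section{Problem formulation}\label{sec:2}

Consider the system
\begin{equation}\label{eq:sys}
x_k=Fx_{k-1}+Gd_{k-1}+w_{k-1},\qquad y_k=Hx_k+v_k,\qquad k\ge1,
\end{equation}
with $x_k\in\R^{n_x}$, $y_k\in\R^{n_y}$ and $d_k\in\R^{n_d}$. The noises are white, centered and Gaussian, with covariances $Q\ge0$ and $R>0$. The initial state is Gaussian with covariance $P_0\ge0$. The input is $d_k=f(s_k)$, where $(s_k)_{k\in\mathbb Z}$ is a stationary, irreducible and aperiodic Markov chain on $n_s$ states, with transition matrix $\Pi$ and stationary vector $\pi$. The map $f$ need not be injective, so hidden Markov inputs are allowed. The chain, $x_0$ and the two noises are mutually independent, and the model is public. After subtracting a deterministic trajectory, we take $\E x_0=0$ and $\E d_k=0$, and we assume $\E\|d_k\|^2>0$.

Let $\rho$ be the spectral radius of $F$, and $\lambda<1$ that of $\Pi-\mathbf 1\pi^\T$. Put
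\[
\Lambda(l)=\sum_{i=0}^{l}\|F^i\|,\qquad \delta(l)=\max_s\sum_{s'}|\Pi^l(s,s')-\pi(s')|.
\]
The function $\delta$ is nonincreasing, and Gelfand's formula gives
\begin{equation}\label{eq:gelfand}
\Lambda(l)^{1/l}\to\max\{1,\rho\},\qquad \delta(l)^{1/l}\to\lambda .
\end{equation}

\begin{assumption}\label{as:1}
(i) $G$ has rank $n_d$, and there is a matrix $K$ such that $KHG=G$ and $(I-KH)F$ is Schur. (ii) The pair $(F,Q^{1/2})$ is stabilizable.
\end{assumption}

\begin{remark}
Part (i) says that a stable unbiased filter exists, which is the usual setting of unknown-input filtering \cite{Kitanidis,Darouach}. It implies that $(F,H)$ is detectable. Section~\ref{sec:5} shows that part (ii) cannot simply be dropped.
\end{remark}

\subsection{Privacy and accuracy}

A \emph{mechanism} publishes at each time $k$ a measurable function of $y_{1:k}$ and of private randomness that is independent of the system. Let $\cZ_k$ be the $\sigma$-field of everything published up to time $k$. The user and the adversary both know $\cZ_k$ and the mechanism. The user's error is
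\[
\MSE_k=\E\big\|x_k-\E[x_k\mid\cZ_k]\big\|^2 .
\]

\begin{definition}
A mechanism is \emph{$\epsilon$-private} if, for every $k\ge1$ and every $\cZ_k$-measurable estimate $\hat d$,
\[
\E\|\hat d-d_{k-1}\|^2\ge\E\|d_{k-1}\|^2-\epsilon^2,
\]
or equivalently, if $\|\E[d_{k-1}\mid\cZ_k]\|_{L^2}\le\epsilon$ for every $k\ge 1$. It is \emph{perfectly private} if $\cZ_k$ is independent of $(s_l)_{l\ge k-1}$ for every $k\ge1$.
\end{definition}

The first notion is the MSE requirement of \cite{Guo}, imposed on all estimators that use the whole record. Perfect privacy implies $0$-privacy. Our lower bounds assume only the weaker notion. The price of privacy is the optimal peak error
\[
D(\epsilon)=\inf\Big\{\sup_k\MSE_k:\ \text{the mechanism is $\epsilon$-private}\Big\}.
\]
Unbiased releases, such as the one in \cite{Guo}, pay an unbounded price as $\epsilon\to0$, even for stable plants.

\begin{proposition}\label{pr:1}
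Let $G$ have rank $n_d$. Suppose that an $\epsilon$-private mechanism publishes estimates $\tilde x_k$ with $\E[\tilde x_k-x_k\mid(s_l)_{l}]=0$ and $\E\|\tilde x_k-x_k\|^2\le D$ for all $k$. Then $\epsilon^2(1+D)\ge c$.
\end{proposition}

\textit{Proof.} The estimate $\tilde d=G^\dagger(\tilde x_2-F\tilde x_1)$ has conditional mean $d_1$ given the chain. Hence
\[
\E\|d_1\|^2=\E[\tilde d^\T d_1]=\E\big[\tilde d^\T\E[d_1\mid\cZ_2]\big]\le\epsilon\|\tilde d\|_{L^2}\le C\epsilon\sqrt{1+D}.
\]
This completes the proof. $\hfill\square$

\subsection{Two auxiliary filters}

The first filter is the unbiased one, $\check x_k=F\check x_{k-1}+K(y_k-HF\check x_{k-1})$ with $\check x_0=0$. Its error $e_k=x_k-\check x_k$ satisfies
\begin{equation}\label{eq:e}
e_k=(I-KH)(Fe_{k-1}+w_{k-1})-Kv_k ,
\end{equation}
so it is independent of the chain and has bounded covariance.

The second is the Kalman filter designed for $d\equiv0$, with gain $L_k$ and innovation covariance $S_k$, but run on the actual measurements:
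\begin{equation}\label{eq:kf}
\nu_k=S_k^{-1/2}(y_k-HFm_{k-1}),\qquad m_k=Fm_{k-1}+L_kS_k^{1/2}\nu_k,\qquad m_0=0 .
\end{equation}
Under detectability and stabilizability, the Riccati recursion converges to its stabilizing solution from every $P_0\ge0$ \cite{AM}. Hence $L_k$, $S_k$ and $S_k^{-1}$ are bounded, and the matrices $(I-L_kH)F$ converge to a Schur matrix. Any product of $l$ consecutive ones therefore has norm at most $C\vartheta^l$, for some $\vartheta<1$. We use the following four facts.
\begin{itemize}
\item[(F1)] $\nu_k=\eta_k+\sum_{i=0}^{k-1}\Phi_{k,i}d_i$, where $\|\Phi_{k,i}\|\le C\vartheta^{k-i}$ and the $\eta_k$ are independent standard Gaussian vectors, independent of the chain. Moreover, $y_{1:n}$ is a function of $\eta_{1:n}$ and $d_{0:n-1}$.
\item[(F2)] $\E[\|x_n-m_n\|^2\mid y_{1:n}]\le C$.
\item[(F3)] If each of $y_1,\dots,y_n$ is changed by at most $1$ in norm, then $m_n$ changes by at most $C$, and $\nu_k$ changes by at most $C\vartheta^{k-n}$ for $k>n$.
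\item[(F4)] Given $s_{n-1}$, any function of $y_{1:n}$ and private randomness is independent of $(s_l)_{l\ge n}$.
\end{itemize}
Indeed, $\eta_k$ is the normalized innovation of the system with zero input. By linearity, $x_n-m_n$ is the sum of two terms. One is the filtering error of that system, which is independent of $\eta_{1:n}$ and of the chain. The other is the bounded sequence $o_n=(I-L_nH)(Fo_{n-1}+Gd_{n-1})$, $o_0=0$. This gives (F1) and (F2). Fact (F3) is the stability of \eqref{eq:kf}, and (F4) is the Markov property.

\section{Perfect privacy below the threshold}\label{sec:3}

For a block length $B$, let $Y_j=(y_{(j-1)B+1},\dots,y_{jB})$ be the $j$th block of measurements.

\begin{theorem}\label{th:1}
Suppose that Assumption~\ref{as:1} holds and $\rho\lambda<1$. Fix $\theta$ with $\max\{1,\rho\}\lambda<\theta<1$. For every sufficiently large $B$, there is a perfectly private mechanism that publishes
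\[
Z_j=Y_j+b_j,\qquad \|b_j\|\le\theta^B,
\]
at each time $(j+1)B$, $j\ge1$, and nothing at other times. It satisfies $\sup_k\MSE_k\le C\Lambda(2B)^2$. In particular, $D(\epsilon)\le D(0)<\infty$ for all $\epsilon$.
\end{theorem}

The delay makes the dependence on the current input small, and $b_j$ removes what is left. For $\rho<1$ a bounded error is trivial, and the content of the theorem is the smallness of $b_j$. The proof needs three lemmas.

\subsection{Statistics that stand in for the unobserved input}

Let $\iota_k\in\R^{n_s}$ be the indicator vector of $s_{k-1}$. For a word $W$ of $l\ge1$ input values, put
\[
r_W=\E\big[\mathbf 1\{(d_{k-l},\dots,d_{k-1})=W\}\,\iota_k\big],
\]
which does not depend on $k$. Let $\cR$ be the span of all these vectors. It contains $\pi$. It also contains $\E[\iota_k\mid y_{1:k}]$, because $y_{1:k}$ and $s_{k-1}$ are independent given $d_{0:k-1}$.

Each $r_W$ is the sum of the vectors of its one-letter extensions to the left. Hence, for some length $l_0$, there are words $W_1,\dots,W_J$ of length $l_0$ such that the vectors $r_i=r_{W_i}$ form a basis of $\cR$.

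\begin{lemma}\label{le:1}
There is $B_0$ such that, for all $n\ge0$ and $k\ge n+B_0$, there are functions $t_1,\dots,t_J$ of $y_{1:k}$ with
\[
|t_i|\le C,\qquad \E[t_i\,\iota_k\mid y_{1:n}]=r_i .
\]
\end{lemma}

\textit{Proof.} Let $k-n>l_0$ and $W=(d_{k-l_0},\dots,d_{k-1})$. Stack the estimates
\[
G^\dagger(\check x_i-F\check x_{i-1})=d_{i-1}+G^\dagger(w_{i-1}+Fe_{i-1}-e_i),\qquad k-l_0<i\le k .
\]
By \eqref{eq:e}, the result is $W+\Psi e_n+\xi'$, where $\|\Psi\|\to0$ as $k-n\to\infty$. The vector $\xi'$ is centered Gaussian and is built from $w_n,v_{n+1}$ and later noises. It is therefore independent of the chain and of $(x_n,y_{1:n})$ jointly. Its covariance is at most $\sigma^2I$, for a constant $\sigma>0$.

Subtract the known vector $\Psi(m_n-\check x_n)$, and add independent Gaussian noise that raises the noise covariance to $\sigma^2I$. This gives
\[
\widetilde W=W+\Psi(x_n-m_n)+\sigma\xi ,
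\]
with $\xi$ standard Gaussian. The Gaussian densities with covariance $\sigma^2I$, centered at the finitely many words of length $l_0$, are linearly independent. Inverting their Gram matrix gives bounded Lipschitz functions $\phi_i$ in their span such that $\E\phi_i(W'+\sigma\xi)=\mathbf 1\{W'=W_i\}$ for every such word $W'$.

Set $t_i^0=\E[\phi_i(\widetilde W)\mid y_{1:k}]$, which averages out the added noise. By (F2),
\[
\E[t_i^0\iota_k\mid y_{1:n}]=\E[\mathbf 1\{W=W_i\}\iota_k\mid y_{1:n}]+O(\|\Psi\|).
\]
By (F4) and mixing, the right side tends to $r_i$ as $k-n\to\infty$, uniformly in $n$ and $y_{1:n}$. The left side lies in $\cR$, since $\iota_k$ may be replaced there by $\E[\iota_k\mid y_{1:k}]$. It thus equals $\sum_{i'}\Gamma_{ii'}r_{i'}$, where the matrix $\Gamma=\Gamma(y_{1:n})$ tends to $I$ uniformly. Choose $B_0$ so that $\|\Gamma-I\|\le1/2$, and take $t=\Gamma^{-1}t^0$. $\hfill\square$

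\subsection{Exact removal of a small dependence}

Let $Z$ and $u\in\R^N$ be random vectors. A \emph{test function} is a bounded Borel function $\psi(Z,u)$ that is continuously differentiable in $u$, with bounded gradient $\nabla\psi$ in that variable. We say that \emph{$u$ has constant $\kappa$ given $Z$} if, for every test function, there is a bounded Borel function $\bar\psi$ with
\begin{equation}\label{eq:poincare}
\E|\psi(Z,u)-\bar\psi(Z)|\le\kappa\,\E\|\nabla\psi(Z,u)\| .
\end{equation}
This is a conditional $L^1$ Poincar\'e inequality. If the probability measure is changed by a density with values in $[c_1,c_2]$, then \eqref{eq:poincare} still holds with $\kappa c_2/c_1$ in place of $\kappa$.

\begin{lemma}\label{le:2}
There is a constant $C_1$ with the following property. Let $Z$ and $u\in\R^N$ be functions of $y_{1:n}$ and of private randomness $\omega$. Suppose that $Z$ is independent of $s_{k-1}$, that $u$ has constant $\kappa$ given $Z$, and that $\tau>0$ and $k$ satisfy
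\begin{equation}\label{eq:cond}
k-n\ge B_0,\qquad C_1\delta(k-n)\le1,\qquad C_1N\kappa\,\delta(k-n)\le\tau .
\end{equation}
Let $\beta_0$ be the uniform density on the ball of radius $\tau$ in $\R^N$. Then there is a density $\ell$, determined by $(y_{1:k},\omega)$, such that
\begin{equation}\label{eq:tilt}
\tfrac12\beta_0\le\ell\le\tfrac32\beta_0
\end{equation}
and $(Z,u+b)$ is independent of $s_{k-1}$ when $b$ is drawn from $\ell$.
\end{lemma}

\textit{Proof.} Let $\cL=\sigma(y_{1:n},\omega)$ and $\delta=\delta(k-n)$. Since $\E[\iota_k\mid\cL]\in\cR$, fact (F4) gives
\[
\E[\iota_k\mid\cL]=\pi+\sum_{i=1}^Jg_ir_i,\qquad |g_i|\le C\delta .
\]
The independence of $Z$ and $s_{k-1}$ gives $\E[g_i\mid Z]=0$. By \eqref{eq:poincare}, every test function therefore satisfies
\[
|\E[g_i\psi]|=|\E[g_i(\psi-\bar\psi)]|\le C\delta\kappa\,\E\|\nabla\psi\| .
\]
Thus $\nabla\psi\mapsto\E[g_i\psi]$ is a well-defined bounded linear functional on a subspace of the integrable, $\sigma(Z,u)$-measurable, $\R^N$-valued random vectors. By the Hahn--Banach theorem and $L^1$--$L^\infty$ duality, there is a Borel vector field $V_i=V_i(Z,u)$ with
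\begin{equation}\label{eq:flux}
\|V_i\|\le C\delta\kappa,\qquad \E[g_i\psi]=\E[V_i^\T\nabla\psi]\quad\text{for all test functions }\psi .
\end{equation}

Let $\beta$ be the probability density proportional to $\min\{1,2N(1-\|b\|/\tau)_+\}$. It is Lipschitz and vanishes outside the ball. Since $(1-\frac1{2N})^N\ge\frac12$, we have $|\beta-\beta_0|\le\beta_0$ and $\|\nabla\beta\|\le4N\beta_0/\tau$ almost everywhere. With the statistics of Lemma~\ref{le:1}, define
\begin{equation}\label{eq:kernel}
\ell(b)=\beta_0(b)+\sum_{i=1}^Jt_i\Big[g_i\big(\beta(b)-\beta_0(b)\big)+V_i^\T\nabla\beta(b)\Big].
\end{equation}
Each bracket has integral zero. The sum is at most $C(\delta+N\kappa\delta/\tau)\beta_0$ in absolute value. For $C_1$ large enough, $\ell$ is therefore a density satisfying \eqref{eq:tilt}.

It remains to prove independence. For a bounded Borel function $\chi$, put
\[
\psi_0=\int\chi(Z,u+b)\beta_0(b)\,\mathrm db,\qquad \psi=\int\chi(Z,u+b)\beta(b)\,\mathrm db .
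\]
Then $\psi$ is a test function, with $\nabla\psi=-\int\chi(Z,u+b)\nabla\beta(b)\,\mathrm db$. Integrate over $b$, condition on $\cL$, and use $\E[t_i\iota_k\mid\cL]=r_i$. We obtain
\begin{align*}
\E[\chi(Z,u+b)\,\iota_k]
&=\pi\,\E\psi_0+\sum_ir_i\,\E\big[g_i\psi_0+g_i(\psi-\psi_0)-V_i^\T\nabla\psi\big]\\
&=\pi\,\E\psi_0 ,
\end{align*}
by \eqref{eq:flux}. Summing the coordinates shows that $\E\psi_0=\E\chi(Z,u+b)$, which proves the independence. $\hfill\square$

\subsection{A Poincar\'e inequality for Gaussian mixtures}

\begin{lemma}\label{le:3}
Let $M$ be a bounded random vector, and $\eta$ an independent standard Gaussian vector. Suppose that there are random vectors $M^0,\dots,M^p$ on a common space such that
\begin{itemize}
\item $M^0$ and $M^p$ are independent copies of $M$;
\item $\|M^i-M^{i+1}\|\le\Delta$ for each $i$;
\item the law of each $M^i$ is at most $A$ times the law of $M$.
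\end{itemize}
Then every bounded, continuously differentiable $\psi$ with bounded gradient satisfies
\[
\E|\psi(M+\eta)-\E\psi(M+\eta)|\le\big(2+pA\Delta e^{\Delta^2/8}\big)\,\E\|\nabla\psi(M+\eta)\| .
\]
\end{lemma}

\textit{Proof.} Put $\Psi(m)=\E\psi(m+\eta)$ and $I(m)=\E\|\nabla\psi(m+\eta)\|$. The Gaussian $L^1$ Poincar\'e inequality \cite{Pisier} gives, in every dimension, $\E|\psi(m+\eta)-\Psi(m)|\le2I(m)$.

Let $\varphi$ be the standard Gaussian density. Suppose that $\|m-m'\|\le\Delta$, and let $m_t=(1-t)m+tm'$ for $0\le t\le1$. Then
\begin{align*}
\varphi(z-m_t)&=e^{t(1-t)\|m-m'\|^2/2}\varphi(z-m)^{1-t}\varphi(z-m')^t\\
&\le e^{\Delta^2/8}\big((1-t)\varphi(z-m)+t\varphi(z-m')\big).
\end{align*}
Consequently,
\[
|\Psi(m)-\Psi(m')|\le\Delta\int_0^1I(m_t)\,\mathrm dt\le\tfrac12\Delta e^{\Delta^2/8}\big(I(m)+I(m')\big).
\]
Summing along the sequence gives
\[
\E|\Psi(M)-\E\Psi(M)|\le\E|\Psi(M^0)-\Psi(M^p)|\le pA\Delta e^{\Delta^2/8}\,\E I(M).
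\]
The triangle inequality completes the proof. $\hfill\square$

\begin{remark}
Three classical ideas are adapted here. Lemma~\ref{le:1} inverts a noisy channel in expectation, as in randomized response \cite{Warner}. Lemma~\ref{le:2} equalizes laws by solving a divergence equation, as in \cite{Moser}, but realizes the solution by reweighting a bounded noise. Lemma~\ref{le:3} is a canonical-path argument \cite{JS}.
\end{remark}

\subsection{Construction of the mechanism}

\textit{Proof of Theorem~\ref{th:1}.} We draw $b_1,b_2,\dots$ in turn by Lemma~\ref{le:2}, with $\tau=\theta^B\le1$. At step $j$, the two times are $jB$ and $(j+1)B$, and
\[
Z=(Z_1,\dots,Z_{j-1}),\qquad u=Y_j .
\]
The induction hypothesis is that the earlier perturbations satisfy \eqref{eq:tilt} and that $Z$ is independent of $s_{jB-1}$. By (F4), $Z$ is then independent of $s_{(j+1)B-1}$. The main task is to show that
\begin{equation}\label{eq:kappa}
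Y_j\ \text{has constant}\ \kappa=CB\Lambda(B)\ \text{given }Z,\ \text{uniformly in }j.
\end{equation}

\textbf{\emph{1) Change of measure.}} Put $n=(j-1)B$. Among the earlier perturbations, only $b_{j-1}$ was drawn after time $n$. Let $\Pp^0$ be the law obtained by drawing it from $\beta_0$ instead, independently of everything else. For $j=1$, let $\Pp^0=\Pp$. On the system variables and $b_1,\dots,b_{j-1}$, \eqref{eq:tilt} gives $\frac12\le\mathrm d\Pp/\mathrm d\Pp^0\le\frac32$. It therefore suffices to prove \eqref{eq:kappa} under $\Pp^0$, where $Z$ is a function of $y_{1:n}$ and private randomness.

\textbf{\emph{2) Innovation coordinates.}} Feed the filter \eqref{eq:kf} with the published blocks $Z_1,\dots,Z_{j-1}$, followed by the true block $Y_j$. Let $\tilde\nu$ be the vector of its last $B$ normalized innovations. Solving \eqref{eq:kf} for the measurements gives
\begin{equation}\label{eq:affine}
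Y_j=h(Z)+T\tilde\nu ,
\end{equation}
where $h$ is a function and $T$ is a deterministic block lower triangular matrix. The block of $T$ for times $(k,i)$ is $S_k^{1/2}$ if $i=k$, and $HF^{k-i}L_iS_i^{1/2}$ if $i<k$. Hence $\|T\|\le C\Lambda(B)$.

Write $\sigma_i=s_{n+i-1}$ for $i\ge0$. All earlier perturbations have norm at most $1$, so (F1) and (F3) give
\[
\tilde\nu=\eta+M,\qquad M=M_{\rm old}+\sum_{i=1}^BA_if(\sigma_i),\qquad \|M_{\rm old}\|\le C,\quad\|A_i\|\le C .
\]
Here $\eta=\eta_{n+1:n+B}$, the matrices $A_i$ are deterministic, and $M_{\rm old}$ collects the effects of $d_{0:n-1}$ and of the earlier perturbations. Under $\Pp^0$, the vector $\eta$ is standard Gaussian and independent of $(Z,M)$. Given $(Z,M_{\rm old},\sigma_0)$, the sequence $(\sigma_i)$ is the Markov chain started at $\sigma_0$.

\textbf{\emph{3) Splicing two input paths.}} Condition on $Z$. Fix $q\ge1$ and $c_*>0$ such that all entries of $\Pi^q$ are at least $c_*$. Take two independent copies $(M_{\rm old},\sigma)$ and $(M'_{\rm old},\sigma')$. For $0\le t\le B$, form the $t$th hybrid as follows:
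\begin{itemize}
\item take $M_{\rm old}$ and the states with indices at most $t$ from the first copy;
\item take the states with indices at least $t+q$ from the second copy;
\item fill the gap with a Markov bridge from $\sigma_t$ to $\sigma'_{t+q}$.
\end{itemize}
At a path with states $s$ and $s'$ in positions $t$ and $t+q$, the density of this hybrid with respect to the original conditional law is
\[
\frac{\Pp^0(\sigma_{t+q}=s'\mid Z)}{\Pi^q(s,s')}\le\frac1{c_*}.
\]
The hybrid with $t=B$ has the same value of $M$ as the first copy. Consecutive hybrids differ in at most $q$ states. The hybrid with $t=0$ differs from the second copy only in $M_{\rm old}$ and in at most $q$ states.

Lemma~\ref{le:3} thus applies conditionally on $Z$, with $p=B+1$, $A=1/c_*$ and $\Delta=C$. So $\tilde\nu$ has constant $CB$ given $Z$, and \eqref{eq:affine} yields \eqref{eq:kappa}.

\textbf{\emph{4) Closing the induction.}} Since $N=n_yB$, conditions \eqref{eq:cond} hold once $B\ge B_0$, $C_1\delta(B)\le1$ and
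\[
CB^2\Lambda(B)\delta(B)\le\theta^B .
\]
By \eqref{eq:gelfand} and the choice of $\theta$, this is true for all large $B$, independently of $j$. Lemma~\ref{le:2} then supplies $b_j$ such that $(Z_1,\dots,Z_j)$ is independent of $s_{(j+1)B-1}$. By (F4), it is independent of the whole chain from that index on. Nothing else is published before time $(j+2)B$, so the mechanism is perfectly private.

\textbf{\emph{5) Accuracy.}} At time $k$, perturbed measurements are available up to some time $n'\ge0$ with $k-n'<2B$. Let $\tilde m_{n'}$ be the output of \eqref{eq:kf} on these data. By (F2) and (F3), $\|x_{n'}-\tilde m_{n'}\|_{L^2}\le C$. Then \eqref{eq:sys} gives $\|x_k-F^{k-n'}\tilde m_{n'}\|_{L^2}\le C\Lambda(2B)$. $\hfill\square$

\section{The price of privacy above the threshold}\label{sec:4}

A converse must exclude systems in which the slowly mixing part of the input never reaches the fastest growing modes.

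\begin{assumption}\label{as:2}
There are $\mu\in\mathbb C$ and a unit vector $a\in\mathbb C^{n_x}$ such that $a^\T F=\mu a^\T$, $|\mu|=\rho$, and
\[
\limsup_{l\to\infty}\big\|a^\T G\,\E[d_0d_l^\T]\big\|^{1/l}=\lambda .
\]
\end{assumption}

\begin{remark}
For fixed $F$ and $\Pi$ with $\lambda>0$, Assumption~\ref{as:2} holds for Lebesgue-almost every $(G,f)$. To see this, let $E$ be the spectral projection of $\Pi$ for an eigenvalue of modulus $\lambda$, and let $f_1$ be the first component of $f$. It suffices that $a^\T G\,\E[d_0\,(Ef_1)(s_0)]\ne0$. This polynomial in $(G,f)$ could vanish identically only if $\mathrm{diag}(\pi)E$ were skew-symmetric, which is excluded by $\mathrm{tr}\,E\ne0$.
\end{remark}

\subsection{The exact exponent for approximate privacy}

\begin{theorem}\label{th:2}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $\rho\lambda>1$. Then
\[
\lim_{\epsilon\downarrow0}\frac{\log D(\epsilon)}{\log(1/\epsilon)}=\frac{2\log\rho}{\log(1/\lambda)}>2 .
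\]
The exponent is attained by publishing the unperturbed measurements with a fixed delay that depends on $\epsilon$.
\end{theorem}

The proof uses the following lemma. Put $X_k=\mu^{-k}a^\T x_k$ and $\hat X_k=\E[X_k\mid\cZ_k]$.

\begin{lemma}\label{le:4}
Under the hypotheses of Theorem~\ref{th:2}, there are $c_0>0$ and a complex function $g$ of the chain state such that
\begin{equation}\label{eq:corr}
|\E[X_k\,g(s_{k-1})]|\ge c_0\lambda^k,\qquad k\ge1,
\end{equation}
and every $\epsilon$-private mechanism satisfies
\begin{equation}\label{eq:leak}
\big\|\E[g(s_{k-1})\mid\cZ_i]\big\|_{L^2}\le C\epsilon\,k^{n_s}\lambda^{k-i},\qquad1\le i\le k .
\end{equation}
\end{lemma}

\textit{Proof.} Let $\mathcal O$ be the complex span of the components of $\Pi^lf$, $l\ge0$. It is $\Pi$-invariant and consists of functions with mean zero. The eigenvalues of $\Pi$ on $\mathcal O$ therefore have modulus at most $\lambda$.

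Define $\Theta(g)=\E[a^\T Gd_0\,g(s_0)]$. By Assumption~\ref{as:2}, $\Theta(g_0)\neq0$ for some generalized eigenvector $g_0\in\mathcal O$ whose eigenvalue $\zeta$ has modulus $\lambda$. Take $g=(\Pi-\zeta I)^tg_0$, with $t\ge0$ as large as possible subject to $\Theta(g)\ne0$. The binomial formula gives $\Theta(\Pi^lg)=\zeta^l\Theta(g)$. Since
\begin{equation}\label{eq:X}
X_k=a^\T x_0+\sum_{i=0}^{k-1}\mu^{-i-1}a^\T(Gd_i+w_i),
\end{equation}
we have
\[
\E[X_kg(s_{k-1})]=\Theta(g)\sum_{i=0}^{k-1}\mu^{-i-1}\zeta^{k-1-i}=\Theta(g)\,\frac{\zeta^k-\mu^{-k}}{\mu\zeta-1}.
\]
This proves \eqref{eq:corr}, because $|\mu\zeta|=\rho\lambda>1$.

By (F4) and the tower property,
\[
\E[(\Pi^lf)(s_{i-1})\mid\cZ_i]=\E\big[\E[d_{i+l-1}\mid\cZ_{i+l}]\mid\cZ_i\big],
\]
and the right side has $L^2$ norm at most $\epsilon$. Since $\mathcal O$ is finite dimensional, it follows that $\|\E[g'(s_{i-1})\mid\cZ_i]\|_{L^2}\le C\epsilon\|g'\|$ for all $g'\in\mathcal O$. Taking $g'=\Pi^{k-i}g$, whose norm is at most $Ck^{n_s}\lambda^{k-i}$, proves \eqref{eq:leak}. $\hfill\square$

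\textit{Proof of Theorem~\ref{th:2}.} Consider an $\epsilon$-private mechanism with bounded error. Let $n\ge1$ be the least integer with $\sup_k\MSE_k\le\rho^{2n}$. Then $\|X_k-\hat X_k\|_{L^2}\le\rho^{n-k}$. Since $\rho>1$, \eqref{eq:X} gives
\[
\|\hat X_n\|_{L^2}\le C,\qquad\|\hat X_i-\hat X_{i-1}\|_{L^2}\le C\rho^{n-i}\quad(i>n).
\]
For $k\ge n$, write
\[
X_k=\hat X_n+\sum_{i=n+1}^k(\hat X_i-\hat X_{i-1})+(X_k-\hat X_k).
\]
Multiply by $g(s_{k-1})$ and take expectations. The term with index $i$ is $\cZ_i$-measurable, so Lemma~\ref{le:4} and the Cauchy--Schwarz inequality yield
\[
c_0\lambda^k\le C\epsilon k^{n_s}\sum_{i=n}^k\rho^{n-i}\lambda^{k-i}+C\rho^{n-k}.
\]
The sum is at most $C\lambda^{k-n}$, because $\rho\lambda>1$. Hence
\[
c_0\le C\epsilon k^{n_s}\lambda^{-n}+C\rho^n(\rho\lambda)^{-k}.
\]
Take $k=k_0n$, where the constant integer $k_0$ is so large that the last term is at most $c_0/2$ for every $n\ge1$. Then $\epsilon\ge c\,n^{-n_s}\lambda^n$. As $\epsilon\to0$, this forces $n\ge(1-o(1))\log(1/\epsilon)/\log(1/\lambda)$, uniformly over mechanisms. For $n\ge2$, minimality gives $\sup_k\MSE_k>\rho^{2n-2}$, and the lower bound follows.

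For the upper bound, publish $y_{k-l}$ at each time $k>l$. By (F4), this mechanism is $C\delta(l)$-private. The estimate $F^lm_{k-l}$, or $0$ when $k\le l$, has MSE at most $C\Lambda(l)^2$ by (F2). Choose the least $l$ with $C\delta(l)\le\epsilon$ and apply \eqref{eq:gelfand}. $\hfill\square$

\subsection{The exact growth rate under perfect privacy}

\begin{theorem}\label{th:3}
Suppose that Assumption~\ref{as:1} holds.
\begin{itemize}
\item[(i)] If $\rho\lambda>1$ and Assumption~\ref{as:2} holds, then every $0$-private mechanism has $\MSE_k\ge c(\rho\lambda)^{2k}$ for all $k\ge1$.
\item[(ii)] If $\rho\lambda\ge1$, then for every $\theta>\rho\lambda$ there is a perfectly private mechanism with $\limsup_k\MSE_k^{1/(2k)}\le\theta$.
\end{itemize}
\end{theorem}

\textit{Proof.} (i) With $\epsilon=0$, \eqref{eq:leak} gives $\E[\hat X_kg(s_{k-1})]=0$. Then \eqref{eq:corr} gives $c_0\lambda^k\le C\rho^{-k}\MSE_k^{1/2}$.

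(ii) We may assume $\rho\lambda<\theta<\rho$, so that $\theta>1$. Let $B\ge n_x$ and $n_j=Bj(j+1)/2$. With private independent standard Gaussian vectors $\xi_j$, set
\[
u_j=\check x_{n_j}+\theta^{n_j}\xi_j .
\]
At time $n_{j+1}$ we publish $Z_j=u_j+b_j$, where $b_j$ is supplied by Lemma~\ref{le:2} with $\tau=\theta^{n_j}$. As in Theorem~\ref{th:1}, we proceed by induction and bound the constant of $u_j$ given $Z=(Z_1,\dots,Z_{j-1})$.

Let $\Pp^0$ now draw \emph{all} earlier perturbations uniformly and independently. By \eqref{eq:tilt}, returning to $\Pp$ costs a factor of at most $3^j$. Under $\Pp^0$, \eqref{eq:e} shows that
\[
(Z_1,\dots,Z_{j-1},u_j)=U+U',
\]
where $U$ and $U'$ are independent. The Gaussian vector $U$ is the value obtained with zero inputs and zero perturbations. The $i$th block of $U'$ is $x^d_{n_i}+b_i$, where $x_k^d=\sum_{l=0}^{k-1}F^{k-1-l}Gd_l$ and $b_j$ is read as $0$.

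Write $U=\mathcal A\Xi$, where the standard Gaussian vector $\Xi$ generates $x_0$, the noises and the $\xi_i$. Let $\mathcal A\mathcal A^\T=TT^\T$ be the block Cholesky factorization, which is nonsingular because of the $\xi_i$. We claim that
\begin{equation}\label{eq:shift}
\|T^{-1}U'\|\le C\sqrt j .
\end{equation}
The rows of $T^{-1}\mathcal A$ are orthonormal, so it suffices to reproduce $U'$ by a shift of $\Xi$ of norm at most $C\sqrt j$.

Let $E_u$ be the spectral projection of $F$ for the eigenvalues of modulus greater than one, and let $F_u$ be the restriction of $F$ to its range. The vector $X^*=\sum_{l\ge0}F_u^{-l-1}E_uGd_l$ is bounded, and $x_k^d=F^kX^*+O(k^{n_x})$. By stabilizability, the range of $E_u$ is reachable from the process noise. A bounded shift of the coordinates that generate $w_0,\dots,w_{n_x-1}$ thus adds $F^kX^*$ to $x_k$ for all $k\ge n_x$. By \eqref{eq:e}, it adds $F^kX^*+O(1)$ to $\check x_k$. What remains of the $i$th block of $U'$ is $b_i+O(n_i^{n_x})$, and this is reproduced by shifting $\xi_i$ by at most $C$. This proves \eqref{eq:shift}.

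Let $\eta$ and $M$ be the last blocks of $T^{-1}U$ and $T^{-1}U'$. Triangularity gives $u_j=h(Z)+T_{jj}(\eta+M)$ for some function $h$, and $\eta$ is standard Gaussian and independent of $(Z,M)$. Apply Lemma~\ref{le:3} conditionally on $Z$, with $p=A=1$ and $\Delta=C\sqrt j$. It shows that $u_j$ has constant $C^j\|T_{jj}\|$.

The matrix $T_{jj}T_{jj}^\T$ is the conditional covariance of $U_j$ given the earlier blocks. It is at most the covariance of $U_j-F^{jB}U_{j-1}$, with $U_0=0$. Since $\theta^{jB}\le\rho^{jB}\le\Lambda(jB)$, this gives $\|T_{jj}\|\le C\theta^{n_{j-1}}\Lambda(jB)$. Under $\Pp$ we may therefore take
\[
\kappa=C^j\theta^{n_{j-1}}\Lambda(jB).
\]
The last condition in \eqref{eq:cond} now follows from $C^j\Lambda(jB)\delta(jB)\le\theta^{jB}$. By \eqref{eq:gelfand} and $\theta>\rho\lambda$, this holds for all $j\ge1$ once $B$ is large, and so do the other two conditions. The induction closes, and (F4) gives perfect privacy at all times.

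Finally, for $n_{j+1}\le k<n_{j+2}$, the estimate $F^{k-n_j}Z_j$ has root MSE at most $C\Lambda(k-n_j)\theta^{n_j}$. For fixed $B$ we have $k-n_j=O(\sqrt k)$, which proves (ii). $\hfill\square$

\section{Examples}\label{sec:5}

\subsection{A first-order plant with a two-level input}

Consider $x_k=ax_{k-1}+bd_{k-1}+w_{k-1}$ and $y_k=x_k+v_k$, with $a\ge0$, $b\ne0$ and $Q>0$. For $a<1$, this is the CO$_2$ model of \cite{Weng,Guo}. Let the input be a two-state chain with second eigenvalue $\lambda\in(0,1)$, so that $\E[d_0d_l]=\lambda^l\E d_0^2$. Both assumptions hold, with $K=1$.

Under perfect privacy, the user's estimate is uncorrelated with $d_{k-1}$. Hence
\[
\MSE_k\ge\frac{(\E[x_kd_{k-1}])^2}{\E d_0^2}=b^2\,\E d_0^2\,\Big(\sum_{l=0}^{k-1}(a\lambda)^l\Big)^2 .
\]
This bound also diverges when $a\lambda=1$. For this plant, bounded error with perfect privacy is therefore possible \emph{if and only if} $a\lambda<1$.

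For instance, take $a=1.2$. If $\lambda=0.8$, then $D(0)<\infty$, although every unbiased release has peak error at least of order $\epsilon^{-2}$ by Proposition~\ref{pr:1}. If $\lambda=0.85$, the exponent in Theorem~\ref{th:2} is already about $2.24$.

\subsection{The role of the process noise}

Now take $a>2$, $b=1$, $x_0=0$ and $Q=0$, which violates Assumption~\ref{as:1}(ii). Let $d_k\in\{-1,1\}$ be the symmetric chain with second eigenvalue $\lambda\in(0,1)$. Then
\[
d_0x_k\ge a^{k-1}\frac{a-2}{a-1}.
\]
Let $\hat s\in\{-1,1\}$ be the sign of the user's estimate of $x_k$, with ties broken arbitrarily. Markov's inequality gives $\Pp(\hat s\ne d_0)\le Ca^{-2k}\MSE_k$. For a $0$-private mechanism, $\E[\hat sd_{k-1}]=0$, and so
\[
\lambda^{k-1}=\E[(d_0-\hat s)d_{k-1}]\le2\,\Pp(\hat s\ne d_0).
\]
Thus $\MSE_k\ge c(a^2\lambda)^k$. The argument applies even if the mechanism observes the input itself.

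With $a=3$ and $\lambda=1/4$, perfect privacy forces the error of the noise-free plant to grow at least like $(9/4)^k$. For any $Q>0$, however small, Theorem~\ref{th:1} gives bounded error. Reaching the threshold $\rho\lambda=1$ therefore depends on the plant's own randomness, which absorbs the offsets left by earlier corrections.

\section{Conclusion}\label{sec:6}

For linear systems that satisfy Assumption~\ref{as:1} and are driven by a known finite hidden Markov input, the cost of protecting the current input is governed by the product $\rho\lambda$. When it is less than one, exact independence from the current and future inputs is compatible with bounded estimation error. When it exceeds one and the generic coupling condition holds, perfect privacy forces the root MSE to grow, at the optimal rate $\rho\lambda$. In that regime, a pure delay has the best exponent for the peak error under approximate privacy.

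Boundedness at $\rho\lambda=1$ is settled here only for the first-order example. Other open questions are the exact value of $D(0)$, a finite-memory implementation of \eqref{eq:kernel}, and the price of $\epsilon$-privacy above the threshold when the peak error is replaced by the long-run error.

\end{document}
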